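# The Arithmetic Cost of Sparse Cholesky Factorization: Exponents Below 4/3 for Known Patterns and for the Fill

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual computation of a Cholesky factor $L$ spends one multiplication on every 3-cycle in the graph of $L$. Its cost is $O(\|L\|_0^{1.5})$ if the $\|L\|_0$ non-zero positions are known, and $O(n_L^{1.5})$ if one works with the $n_L$ positions of the fill. We lower both exponents, in exact real arithmetic and for any given ordering. If the non-zero positions are known, $O(\|L\|_0^{1.3332742})$ flops suffice, after a polynomial-time analysis of the positions that is not counted. For the fill we give a deterministic algorithm with total running time $O(n_L^{1.2943})$. We also prove that the best possible exponent of $n_L$ equals the exponent of multiplying two matrices with $m$ non-zero entries whose product has size $\sqrt m\times\sqrt m$. The worst case already occurs for the pattern of a 2-factor crossed design, if arbitrary real entries are allowed.

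## 1 Introduction

Gaussian models with crossed random effects have sparse posterior precision matrices. The basic example describes the rating of product $j$ by customer $i$ as $y_{ij}=\mu+a_i+b_j+\varepsilon_{ij}$. Once the precision matrix has been factorized as $Q=LL^T$, posterior draws need only triangular solves. It is therefore natural to ask how much more expensive it is to compute $L$ than to store it.

We start from a thesis on this model, which we call the *source paper*. Its Theorem 3.2 states that, if the non-zero positions of $L$ are known, then $L$ can be computed with
$$O(\|L\|_0+\eta_3(L))$$
flops, where $\eta_3(L)$ counts the 3-cycles in the graph of $L$. Its Corollary 3.2.1 deduces the bound $O(\|L\|_0^{1.5})$, and its Section 4 gives $O(n_L^{1.5})$ for the case where only the fill is known. See also Papaspiliopoulos et al. [2021] for the role of this cost in hierarchical models.

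Fast matrix multiplication lowers the exponent for dense factors. The difficulty is to lower it for every pattern, since the 3-cycles need not lie in dense blocks.

### 1.1 Main Contributions

All results concern exact arithmetic and a given ordering of the variables.

1. **Known positions (Theorem 3.2).** Under the hypothesis of the source paper, and in its cost measure, $O(\|L\|_0^{1.3332742})$ flops suffice. The same bound holds for incomplete Cholesky factorization on any prescribed pattern, provided that its pivots are positive.
2. **The fill (Theorem 4.3).** The factor can be computed deterministically in time $O(n_L^{\rho+\epsilon})$ for every $\epsilon>0$, all work on indices included. Here $\rho\le(13-\sqrt7)/8<1.2943$ is the exponent of the sparse matrix product in Definition 2.1.
3. **A converse (Theorem 5.2).** No deterministic algorithm has an exponent of $n_L$ below $\rho$, even on real matrices with the pattern of a 2-factor design. The optimal exponent is thus exactly $\rho$. Its numerical value remains open.

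For known positions, the best bound we can obtain from earlier work uses the triangle counting method of Alon et al. [1997]. In the form stated by di Gravina and Di Gregorio [2026, Lemma 4], it computes selected entries of a sparse product with exponent $2\omega/(\omega+1)$, where $\omega$ is the exponent of matrix multiplication. Even with $\omega\le9/4$ (OpenAI [2026]), this gives only $18/13>1.384$. That method also pays for its work on indices. Our first result does not, so it gives no faster way to detect triangles.

For *fully sparse* products, where the whole output is sparse, the method of Abboud et al. [2024] now has exponent $4/3$. Alman et al. [2027] reach $1.3332742$ for non-negative integer matrices with polynomially bounded entries. These bounds do not apply directly to a general pattern, because the products arising in the factorization can be dense outside it. We reach the same exponent nevertheless.

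For the fill, fast multiplication is known to help under further structural assumptions. Examples are small separators (Lipton et al. [1979]) and a tree decomposition of width $\tau$, which gives $O(n\tau^{\omega-1})$ (see Solomonik [2025]). Such bounds can be smaller than ours on particular graphs. We know of no earlier identification of the exponent in terms of $n_L$ alone.

### 1.2 Outline of This Paper

Section 2 writes the factorization as a sequence of matrix products and states the results we use. Section 3 treats known positions, and Section 4 treats the fill. Section 5 embeds matrix products into 2-factor designs. A summary and open questions follow in Sections 6 and 7. Appendix A checks the numerical inequalities.

### 1.3 Conventions and Definitions

Throughout, $Q\in\mathbb R^{n\times n}$ is symmetric positive definite, and $L$ is lower triangular with positive diagonal. We write $\|A\|_0$ for the number of non-zero entries of $A$, $\|A\|_F$ for its Frobenius norm, and $A_{R,K}$ for its submatrix with rows $R$ and columns $K$. A sparse matrix is a list of *stored entries*, some of which may be zero. The notation $\tilde O$ hides powers of the logarithm. Constants may depend on $\epsilon>0$, which is arbitrary.

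A *flop* is an exact addition, subtraction, multiplication, division or square root. We use two cost measures.

* A *program* is a fixed sequence of flops on the inputs and on real constants. It may depend on the positions of the stored entries, but not on their values. It is *division-free* if it uses only $+,-,\times$.
* An *algorithm* is deterministic and receives the positions as part of its input. Its *time* counts flops, comparisons and operations on indices.

A *pattern* is a set $S\subseteq\{(i,j):1\le j\le i\le n\}$ that contains the diagonal. Its $k$th column is $C_k=\{i:(i,k)\in S\}$. For a set $P$ of columns, put $m_P=\sum_{k\in P}|C_k|$.

## 2 Cholesky Factorization as a Matrix Multiplication Problem

### 2.1 Splitting the Columns

For a pattern $S$, consider the recurrence
$$v_{ij}=Q_{ij}-\sum_{k<j:\ i,j\in C_k}L_{ik}L_{jk},\qquad L_{ij}=\frac{v_{ij}}{\sqrt{v_{jj}}},\qquad (i,j)\in S. \tag{1}$$
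If $S$ contains all non-zero positions of the Cholesky factor, then (1) computes that factor. For other patterns it defines the incomplete Cholesky factor, provided that all pivots $v_{jj}$ are positive. We call the products $L_{ik}L_{jk}$ in (1) the *terms*.

The terms can be subtracted in blocks, as in recursive dense elimination (Bunch and Hopcroft [1974]). Initialize $v_{ij}=Q_{ij}$ on $S$, and call the following procedure on $P=\{1,\dots,n\}$.

**Procedure Factor$(P)$.**

1. If $P=\{j\}$, set $L_{ij}=v_{ij}/\sqrt{v_{jj}}$ for $i\in C_j$ and return.
2. Split $P$ into its first half $P_1$ and its second half $P_2$. Call Factor$(P_1)$.
3. For every $(i,j)\in S$ with $j\in P_2$, subtract from $v_{ij}$ its terms with $k\in P_1$.
4. Call Factor$(P_2)$.

Any two columns $k<j$ are separated by exactly one split. Step 3 of that split takes place after column $k$ is finished and before column $j$ is finished. Hence the procedure evaluates (1).

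### 2.2 Fast Products

We rely on three known results.

**Theorem 2.1** (Uznański [2026]; Amanov et al. [2026, Theorem 1.2]). *Let $\alpha\ge1/2$, and let $A,B$ be real matrices with at most $N$ rows and $O(N^\alpha)$ columns. A division-free program computes $AB^T$ with*
$$O\big(N^{1+\alpha+1/(4\alpha)+\epsilon}\big)$$
*flops. The same bound holds for time.*

The constant can be taken uniform for $\alpha$ in a bounded interval, by rounding $\alpha$ up to a sufficiently fine finite grid.

**Theorem 2.2** (Alman et al. [2027, Corollary 1.2(i)]). *Let $\beta=0.0002666$. Let $A,B$ be real matrices with at most $N$ rows and at most $\sqrt N$ columns. For any fixed set $W$ of positions, a division-free program computes the entries of $AB^T$ in $W$ with*
$$O\big(N^{2-\beta}+|W|\,N^{1/2-\beta}\big)$$
*flops.*

This result builds on Alman and Vassilevska Williams [2026]. It is stated as a data structure over any field of characteristic zero, with preprocessing time $O(N^{2-\beta})$ and query time $O(N^{1/2-\beta})$. The data structure is bilinear: its indices and coefficients do not depend on $A$ or $B$ (Sections 2.1 and 4.1 of that paper). Fixing the queries gives the form above.

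**Theorem 2.3** (Baur and Strassen [1983]). *If a division-free program with $\ell$ flops computes a polynomial in $m$ variables, then one with $O(\ell+m)$ flops computes all its first partial derivatives.*

### 2.3 Wide Products

**Definition 2.1.** A *wide product of size $m$* is a product $AB^T$ in which $A$ and $B$ each have at most $\sqrt m$ rows, at most $m$ columns and at most $m$ stored entries. We denote by $\rho$ the infimum of all $r$ such that some algorithm computes wide products in time $O(m^r)$.

The bound on the number of columns can always be met by dropping the columns that are empty in $A$. Clearly $\rho\ge1$. A product of dense $a\times a$ matrices is a wide product of size $a^2$.

The next lemma is the method of Yuster and Zwick [2005] and Kaplan et al. [2006], evaluated with Theorem 2.1.

**Lemma 2.4.** *Let $\rho_0=(13-\sqrt7)/8<1.2943$. Then $\rho\le\rho_0$. For fixed positions, a wide product of size $m$ has a division-free program with $O(m^{\rho_0+\epsilon})$ flops.*

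*Proof.* Call a column light if $A$ has at most $m^{\rho_0-1}$ stored entries in it. Each stored entry of $B$ in a light column takes part in at most that many multiplications, so these columns cost $O(m^{\rho_0})$.

At most $m^{2-\rho_0}$ columns remain. Apply Theorem 2.1 to them, with $N=\lceil\sqrt m\rceil$ and $\alpha=4-2\rho_0=(3+\sqrt7)/4$. Since $1/(4\alpha)=(3-\sqrt7)/2$, we have $1+\alpha+1/(4\alpha)=2\rho_0$. ∎

## 3 Computation of the Cholesky Factor for a Known Pattern

Step 3 of Factor asks for sums over 3-cycles in a tripartite graph. We show that all but a limited number of these cycles can be collected in a few rectangular blocks, and that each block can be evaluated quickly.

Fix the constants
$$\delta=5.92\cdot10^{-5},\qquad \kappa=1.185\cdot10^{-4},\qquad t=\tfrac13-\delta.$$
Note that $1+t<1.3332742$.

**Lemma 3.1.** *Fix a tripartite graph with parts $X,Y,Z$ and at most $m$ edges, with a variable $w_e$ on each edge $e$. For an edge $xy$ between $X$ and $Y$, put*
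$$\sigma_{xy}=\sum_{z}w_{xz}w_{yz},$$
*where $z$ runs over the common neighbours of $x$ and $y$. A division-free program computes all $\sigma_{xy}$ with $O(m^{1+t+\epsilon})$ flops.*

The greedy choice of rectangles in Step 2 below is the clustering step that Gupta et al. [2026] use to bound communication for matrices of bounded degree; see also Gupta et al. [2022]. Obtaining selected entries of a product by differentiation is also known, for example from di Gravina and Di Gregorio [2026]. What we add is to cluster around the part of *highest* degree, which controls the cost for every distribution of degrees.

*Proof.* We may assume that $m\ge2$ is a power of two and that no vertex is isolated.

*Step 1: reduction to degree classes.* Let
$$T=\sum_{\text{3-cycles }xyz}w_{xy}w_{xz}w_{yz}=\sum_{xy}w_{xy}\sigma_{xy}.$$
Since $\sigma_{xy}=\partial T/\partial w_{xy}$, Theorem 2.3 shows that it suffices to compute $T$.

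Put a vertex in class $h$ if its degree lies in $(2^{h-1},2^h]$. Choosing one class in each part gives $O(\log^3m)$ induced subgraphs, and $T$ is the sum of their polynomials. It therefore suffices to treat one such subgraph, whose parts we again call $X,Y,Z$.

The definition of $T$ is symmetric in the three parts, so we may name them such that $Z$ has the highest class $h$. Write $D=2^h=m^b$, with $0\le b\le1$. Every vertex of $Z$ had degree above $D/2$ in the original graph, and no edge has two ends in $Z$. Hence
$$\text{all degrees are at most }D,\qquad |Z|\le 2m/D. \tag{2}$$
We now compute the sums $\sigma_{xy}$ of this subgraph. Its polynomial then takes $O(m)$ more flops.

*Step 2: choice of rectangles.* For $z\in Z$, let $X_z$ and $Y_z$ be its neighbourhoods in $X$ and $Y$. Initially, call all edges between $X$ and $Y$ *open*. As long as some rectangle $X_z\times Y_z$ contains more than $m^tD$ open edges, select this $z$, let $W_z$ be the set of these edges, and close them.

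The sets $W_z$ are disjoint, so
$$\sum_z|W_z|\le m,\qquad \#\{\text{selected }z\}\le m^{1-t-b}. \tag{3}$$
In particular, nothing is selected if $b>1-t$.

At the end, each $z$ lies in at most $m^tD$ cycles whose edge $xy$ is open. By (2) there are at most $2m^{1+t}$ such cycles in total. We compute $\sigma_{xy}$ term by term for the open edges.

*Step 3: evaluation of a rectangle.* For a selected $z$, let $A$ be the matrix of edge variables between $X_z$ and the whole of $Z$. Let $B$ be the corresponding matrix for $Y_z$. Then
$$\sigma_{xy}=(AB^T)_{xy}\qquad\text{for }xy\in W_z.$$
By (2), each matrix has at most $D$ rows, at most $2m^{1-b}$ columns and at most $D^2$ stored entries. We claim that the required entries cost
$$O\big(m^{b+2t+\epsilon}+|W_z|\,m^t\big). \tag{4}$$
There are three cases. The inequalities (5)–(7) that they use are verified in Appendix A.

*Case 1: $b\le0.41$.* The product is a wide product of size $D^2$. Lemma 2.4 gives (4), because
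$$2\rho_0b\le b+2t. \tag{5}$$

*Case 2: $0.41\le b\le\frac23-\kappa$.* Treat both matrices as dense. Apply Theorem 2.1 with $N=D$ and $\alpha=(1-b)/b\in[\frac12,\frac32]$. This gives (4), because
$$b\Big(1+\alpha+\frac1{4\alpha}\Big)=1+\frac{b^2}{4(1-b)}\le b+2t. \tag{6}$$

*Case 3: $\frac23-\kappa\le b\le1-t$.* Put $g=\max\{0,1-3b/2\}$. Cut $Z$ into $O(m^g)$ pieces with at most $\sqrt D$ vertices each. Apply Theorem 2.2 to every piece, with $N=D$ and $W=W_z$, and add the results. The cost is
$$O\big(m^{g+(2-\beta)b}+|W_z|\,m^{g+(1/2-\beta)b}\big).$$
This gives (4), because
$$g+(2-\beta)b\le b+2t,\qquad g+(\tfrac12-\beta)b\le t. \tag{7}$$

By (3), the sum of (4) over all selected $z$ is $O(m^{1+t+\epsilon})$. The factor $\log^3m$ from Step 1 is absorbed, since $\epsilon$ is arbitrary. ∎

**Theorem 3.2.** *For every pattern $S$ there is a program with*
$$O\big(|S|^{1.3332742}\big)$$
*flops that reads only the entries $Q_{ij}$ with $(i,j)\in S$ and evaluates (1) whenever all pivots are positive. In particular, it computes the Cholesky factor of every positive definite $Q$ whose factor vanishes outside $S$.*

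*Proof.* We use Factor. Its base cases cost $O(|S|)$ in total.

For Step 3 on an interval $P$, let $X$, $Y$, $Z$ be disjoint copies of $\{1,\dots,n\}$, $P_2$, $P_1$. Insert the following edges:

* an edge between $i\in X$ and $j\in Y$ if $(i,j)\in S$;
* an edge of weight $L_{ik}$ between $i\in X\cup Y$ and $k\in Z$ if $(i,k)\in S$.

Edges of the first kind get weight zero, which does not affect the sums $\sigma_{ij}$. The graph depends only on $S$ and $P$, and it has at most $2m_P$ edges. The number $\sigma_{ij}$ is exactly what Step 3 subtracts from $v_{ij}$, also when $i=j$. By Lemma 3.1 this step costs $O(m_P^{1+t+\epsilon})$.

The intervals on one level of the recursion are disjoint. Each level therefore costs
$$O\Big(\sum_P m_P^{1+t+\epsilon}\Big)=O\big(|S|^{1+t+\epsilon}\big).$$
There are $O(\log n)$ levels, and $n\le|S|$. Choose $\epsilon$ with $1+t+\epsilon<1.3332742$. ∎

**Corollary 3.2.1.** *If the non-zero positions of $L$ are known, then $L$ can be computed with*
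$$O\big(\min\{\|L\|_0+\eta_3(L),\ \|L\|_0^{1.3332742}\}\big)$$
*flops.*

*Proof.* Take the shorter of the program in Theorem 3.2 and the term-by-term program of the source paper. ∎

The degree classes and rectangles can be found in time polynomial in $|S|$. This work involves no entry of $Q$ and is not part of the flop count. It is needed only once when many matrices with the same pattern are factorized.

## 4 Elimination Trees and the Cost of the Fill

In this section $Q$ is given by its non-zero entries, and $S$ is its *fill*. That is, $S$ consists of the diagonal and of the pairs $i>j$ that are joined in the graph of $Q$ by a path whose inner vertices are all smaller than $j$. We write $n_L=|S|$.

We use the following standard facts (Rose et al. [1976], Liu [1990]). The fill contains the non-zero positions of $L$ and those of the lower triangle of $Q$. It can be listed in time $\tilde O(n_L)$. If $C_k\ne\{k\}$, the *parent* of $k$ is $\operatorname{par}(k)=\min(C_k\setminus\{k\})$, and
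$$C_k\setminus\{k\}\subseteq C_{\operatorname{par}(k)}.$$

The parents define the *elimination forest*. Labels increase towards the roots, and we count each vertex among its own ancestors. Iterating the last inclusion shows that all elements of $C_k$ are ancestors of $k$, and that
$$\{i\in C_k:i\ge a\}\subseteq C_a\qquad\text{for every ancestor }a\text{ of }k. \tag{8}$$
In particular, $(i,j)\in S$ whenever $i\ge j$ both lie in one set $C_k$.

### 4.1 Sorting the Terms

We use the heavy path decomposition of Sleator and Tarjan [1983]. Join each vertex that has children to one child with the largest subtree. This partitions the forest into paths. The walk from any vertex to its root meets at most $1+\log_2n$ of them, because the size of the subtree at least doubles at each change of path. The *depth* of a path is the number of other paths met on the walk from it to its root.

Bisect each path recursively, as in Factor. For a split $\nu$ of a segment $P$ into halves $P_1$ and $P_2$, where $P_1$ has the smaller labels, define
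$$m_\nu=m_P,\qquad R_\nu=C_{\min P_2},\qquad J_\nu=R_\nu\cap P_2.$$
Each column lies in $O(\log n)$ segments, so
$$m_\nu\le n_L,\qquad \sum_\nu m_\nu=\tilde O(n_L). \tag{9}$$

**Lemma 4.1.** *Every split satisfies $|R_\nu|\le\sqrt{2n_L}$ and $|R_\nu||J_\nu|\le2m_\nu$.*

*Proof.* All pairs $i\ge j$ from $R_\nu$ lie in $S$, which gives the first bound.

The ancestors of $\min P_2$, listed in increasing order, begin with the vertices of $P_2$. Hence $J_\nu$ consists of the smallest elements of $R_\nu$. The number of pairs $(i,j)\in R_\nu\times J_\nu$ with $i\ge j$ is therefore
$$|R_\nu||J_\nu|-\binom{|J_\nu|}{2}\ge\tfrac12|R_\nu||J_\nu|.$$
These pairs lie in $S$ and have their column in $P_2$, so there are at most $m_\nu$ of them. ∎

If $k$ has an ancestor on a path $\pi$, let $e_\pi(k)$ be the smallest one. For a split $\nu$ on $\pi$, put
$$K_\nu=\{k\notin\pi:\ e_\pi(k)\text{ exists and lies in }P_1\}.$$
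Each $k$ belongs to $O(\log^2n)$ of these sets. They can be listed in time $\tilde O(n)$ by jumping from path to path.

Now take a term $L_{ik}L_{jk}$, and let $\pi$ be the path containing $j$. Since $j$ is an ancestor of $k$, we have $e_\pi(k)\le j$. The term is of exactly one of three kinds:

* **direct**, if $k\notin\pi$ and $e_\pi(k)=j$;
* **external**, if $k\notin\pi$ and $e_\pi(k)<j$;
* **internal**, if $k\in\pi$, so that $e_\pi(k)=k<j$.

For a given $k$, only $O(\log n)$ values of $j$ yield direct terms. There are thus $\tilde O(n_L)$ direct terms in total.

For an external or internal term, exactly one split $\nu$ has $e_\pi(k)\in P_1$ and $j\in P_2$. We assign the term to this split. By (8) with $a=\min P_2$, we have $i\in R_\nu$ and $j\in J_\nu$. Conversely, let $k\in K_\nu\cup P_1$, $i\in R_\nu$ and $j\in J_\nu$, with $i\ge j$. If $L_{ik}$ and $L_{jk}$ are both stored, their product is a term assigned to $\nu$.

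The sums of the external terms and of the internal terms of $\nu$ are therefore the entries with $i\ge j$ of
$$L_{R_\nu,K_\nu}L_{J_\nu,K_\nu}^T\qquad\text{and}\qquad L_{R_\nu,P_1}L_{J_\nu,P_1}^T, \tag{10}$$
respectively.

### 4.2 Packing Many Products into a Few

The output of an external product can be far from square. Taken alone, it need not be a wide product of comparable size. Many such outputs can, however, be arranged to fill a square.

**Lemma 4.2.** *Let $r>\rho$. Consider products $A_\nu B_\nu^T$, where $A_\nu$ has $p_\nu$ rows and $B_\nu$ has $q_\nu$ rows. Suppose that*
$$1\le p_\nu,q_\nu\le\sqrt M,\qquad\sum_\nu p_\nu q_\nu\le M,$$
*and that the matrices have at most $M$ stored entries in total. Then all these products can be computed in time $\tilde O(M^r)$.*

*Proof.* We may take $M$ to be a power of four. Round $p_\nu$ and $q_\nu$ up to powers of two, and group the products by the rounded pair $(p,q)$. There are $O(\log^2M)$ groups. Since $p_\nu q_\nu>pq/4$, a group has at most $4M/(pq)$ members.

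Cut a $2\sqrt M\times2\sqrt M$ array into cells of size $p\times q$. There are exactly $4M/(pq)$ cells, so each member $\nu$ of the group can be given its own cell.

Form two matrices $A,B$ with $2\sqrt M$ rows, in which each $\nu$ has its own set of columns. In these columns, place $A_\nu$ in the rows of $A$ given by the row range of its cell. Place $B_\nu$ in the rows of $B$ given by the column range of its cell. Omit empty columns.

The columns belonging to $\nu$ contribute $A_\nu B_\nu^T$ to its cell of $AB^T$ and zero elsewhere. One wide product of size $4M$ thus yields all products of the group. ∎

### 4.3 The Factorization

**Theorem 4.3.** *For every $\epsilon>0$, a deterministic algorithm computes the Cholesky factor of any positive definite $Q$ in time $O(n_L^{\rho+\epsilon})$. In particular, time $O(n_L^{1.2943})$ suffices.*

*Proof.* Fix $r$ with $\rho<r<\rho+\epsilon$. Compute the fill, the paths and the sets of Section 4.1, and initialize $v_{ij}=Q_{ij}$ on $S$. We keep the columns as sorted lists, so that looking up or relabelling an entry costs only a logarithmic factor.

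Treat the depths $d$ in decreasing order, each in two stages.

1. Subtract all direct and external terms whose column $j$ lies on a path of depth $d$.
2. Run Factor on each path of depth $d$, using the internal product in (10) for its Step 3.

The terms in Stage 1 come from columns on deeper paths, which are already finished. Stage 2 subtracts each internal term after its column $k$ is finished and before its column $j$ is finished. The algorithm therefore evaluates (1). The direct terms take time $\tilde O(n_L)$ in total.

*External products.* At a given depth, the inputs of all external products are available at once. They have $\tilde O(n_L)$ stored entries, because each column lies in $O(\log^2n)$ sets $K_\nu$. By Lemma 4.1 and (9), we can apply Lemma 4.2 with some $M=\tilde O(n_L)$. There are $O(\log n)$ depths, so the total time is $\tilde O(n_L^r)$.

*Internal products.* Fix a split $\nu$, and put $R^k=C_k\cap R_\nu$ for $k\in P_1$. If $k<k'$ both lie in $P_1$, then $k'$ is an ancestor of $k$ and is smaller than every element of $R_\nu$. Thus $R^k\subseteq R^{k'}$ by (8).

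Group the columns with $R^k\neq\emptyset$ by the value of $\lfloor\log_2|R^k|\rfloor$. For one of the $O(\log n)$ groups $K$, let $R'$ be its largest set $R^k$, and let $J'=R'\cap J_\nu$. Since the sets are nested, the group contributes
$$L_{R',K}L_{J',K}^T.$$
We skip the group if $J'$ is empty. Otherwise we treat both factors as dense. The grouping and Lemma 4.1 give
$$|J'||K|\le|R'||K|\le2\sum_{k\in K}|R^k|\le2m_\nu,\qquad |R'||J'|\le2m_\nu.$$

Let $a_1\le a_2\le a_3$ be the three dimensions of the product, so that $a_1^2\le a_2a_3\le2m_\nu$. Cut it into $O(a_2a_3/a_1^2)$ products of $a_1\times a_1$ matrices. Each is a wide product of size $a_1^2$, and the time for all of them is
$$O\big(a_2a_3\,a_1^{2r-2}\big)=O(m_\nu^r).$$
By (9), the sum over all groups and splits is $\tilde O\big(n_L^{r-1}\sum_\nu m_\nu\big)=\tilde O(n_L^r)$.

This proves the first claim. The second follows from Lemma 2.4. ∎

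## 5 The 2-Factor Design as a Worst Case

In a 2-factor model, customers are linked only to products once $\mu$ is fixed. With the customers listed first, the precision matrix of the random effects has the form
$$Q=\begin{pmatrix}D_1&F^T\\F&D_2\end{pmatrix},\qquad D_1,D_2\text{ diagonal}. \tag{11}$$
We call any real positive definite matrix of this form a *2-factor matrix*. Only the pattern is restricted: the entries of $F$ need not be equal or positive, as they are in the model of the source paper.

We want a given product $AB^T$ to appear as a block of the Cholesky factor. The obstacle is that the obvious choice of $Q$ contains $BB^T$, which is itself expensive to form. Ballard et al. [2009] give a reduction that is restricted to classical algorithms. Here we append a few columns to $B$, modelled on the Haar basis, that make its rows orthogonal.

**Lemma 5.1.** *Let $A$ have $p$ rows and $B$ have $q$ rows, with $p\le q$ and $pq\le m$. Suppose that each has at most $m$ columns and at most $m$ stored entries. In time $\tilde O(m)$ one can construct a 2-factor matrix $Q$ whose Cholesky factor $L$ has the following properties.*

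1. *The matrix $-AB^T$ is a submatrix of $L$.*
2. *The factor $L$ vanishes outside a pattern of size $\tilde O(m)$ that depends only on the dimensions and stored positions of $A$ and $B$.*
3. *The fill has size $n_L=\tilde O(m+q^2)$.*

*For fixed positions, the construction is a program.*

*Proof.* Pad $B$ with zero rows so that $q=2^\ell$. This at most doubles $q$. Bisect $\{1,\dots,q\}$ recursively. For a column $u$ of $B$ and an interval $U$, let $u_U$ agree with $u$ on $U$ and vanish elsewhere. If $U$ has depth $d<\ell$ and halves $U',U''$, put
$$h_U=2^{d/2}(u_{U'}-u_{U''}).$$
The mixed products cancel in
$$2^d u_Uu_U^T+h_Uh_U^T=2^{d+1}\big(u_{U'}u_{U'}^T+u_{U''}u_{U''}^T\big).$$
Summing over all these intervals and cancelling equal terms gives
$$uu^T+\sum_Uh_Uh_U^T=q\operatorname{diag}(u_1^2,\dots,u_q^2). \tag{12}$$

Let $H$ have as its columns the vectors $h_U$ of all columns $u$ of $B$, omitting those where $U$ contains no stored entry of $u$. Each stored entry of $B$ appears once at each depth, so $H$ has at most $m\ell$ stored entries and columns.

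Put $\hat B=(B\ \ H)$ and $\hat A=(A\ \ 0)$. By (12), the matrix $\Lambda=\hat B\hat B^T$ is diagonal, with $\Lambda_{ii}=q\sum_kB_{ik}^2$. Also $\hat A\hat B^T=AB^T$.

Let $\lambda=1+\|A\|_F^2(1+\|B\|_F^2)$. Then $\lambda I-AA^T-AB^TBA^T$ is positive definite. Denote its Cholesky factor by $E$, and define
$$Q=\begin{pmatrix}I&\hat B^T&\hat A^T\\ \hat B&I+\Lambda&0\\ \hat A&0&\lambda I\end{pmatrix},\qquad L=\begin{pmatrix}I&0&0\\ \hat B&I&0\\ \hat A&-AB^T&E\end{pmatrix}.$$
Block multiplication shows that $Q=LL^T$. Thus $Q$ is positive definite, has Cholesky factor $L$, and is of the form (11). Writing down $Q$ takes time $\tilde O(m)$ and requires neither $AB^T$ nor $E$.

The blocks $-AB^T$ and $E$ have at most $pq+p^2=O(m)$ positions, which proves property 2. The vertices of the first block have no smaller neighbours, so their columns acquire no new positions in the fill. The other columns contain at most $(p+q)^2$ positions. This proves property 3. ∎

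**Theorem 5.2.** *The infimum of all $c$ such that a deterministic algorithm computes Cholesky factors in time $O(n_L^c)$ equals $\rho$. The same holds if the input is restricted to 2-factor matrices in the ordering (11).*

*Proof.* Both infima are at most $\rho$ by Theorem 4.3.

Suppose that time $O(n_L^c)$ suffices for 2-factor matrices. Necessarily $c\ge1$. Given a wide product of size $m$, pad both matrices to $p=q=\lfloor\sqrt m\rfloor$ rows and apply Lemma 5.1. Then $n_L=\tilde O(m)$, and the product can be read off from $L$. The total time is $\tilde O(m^c)$, so $\rho\le c$. ∎

The same construction shows what a smaller exponent for known patterns would imply.

**Proposition 1.** *Suppose that every pattern $S$ has a program with $O(|S|^c)$ flops, $c\ge1$, that factorizes all positive definite matrices whose factor vanishes outside $S$. The program may read any entry of $Q$. Then, for fixed positions, every product as in Lemma 5.1 has a program with $\tilde O(m^c)$ flops.*

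*Proof.* Apply the assumed program to the matrix and the pattern of Lemma 5.1. ∎

Products of this shape are the class to which Abboud et al. [2024] reduce fully sparse matrix multiplication. Proposition 1 is a reduction, and does not show that the exponent of Theorem 3.2 is optimal.

## 6 Summary

The number of 3-cycles describes the cost of evaluating the Cholesky recurrence term by term. In exact arithmetic, the worst-case cost of the factorization is polynomially smaller. For known positions the flop exponent drops from $1.5$ to at most $1.3332742$. For the fill, the optimal exponent of the total running time is exactly that of wide products, which is below $1.2943$. Matrices with the pattern of a 2-factor design already have this exponent.

## 7 Future Work

### 7.1 The Work on Positions

Theorem 3.2 leaves the search for rectangles and 3-cycles out of the count. We do not know whether its exponent also holds for the total time on an arbitrary pattern.

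### 7.2 Finite Precision and Special Values

The fast products of Section 2 have very large constants, and we make no claim about rounding errors or practical speed. It is also open whether Theorem 5.2 remains true when all non-zero entries of $F$ in (11) are equal, as in a model with a single error variance.

## Appendix A: Detailed Calculation of the Exponents

Recall that $2t=\frac23-2\delta>0.666$ and $\kappa=2\delta+10^{-7}$.

**Inequality (5).** For $b\le0.41$,
$$(2\rho_0-1)b\le1.59\cdot0.41<0.652<2t.$$

**Inequality (6).** We must show that $\phi(b)\le2t$, where
$$\phi(b)=1-b+\frac{b^2}{4(1-b)}=b+\frac{(1-3b/2)^2}{1-b}.$$
With $u=1-b$, this equals $\frac54u-\frac12+\frac1{4u}$. So $\phi$ is convex, and it suffices to check the endpoints. We have $\phi(0.41)<0.662<2t$. At the other endpoint,
$$\phi\big(\tfrac23-\kappa\big)\le\tfrac23-\kappa+\tfrac{27}{4}\kappa^2<\tfrac23-\kappa+10^{-7}=2t.$$

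**Inequalities (7).** Write $b=\frac23-s$, so that $-\delta\le s\le\kappa$ and $g=\max\{0,3s/2\}$. Since $\delta\le\kappa/2$,
$$g+b=\tfrac23+\max\{-s,\tfrac s2\}\le\tfrac23+\tfrac\kappa2,\qquad g+\tfrac b2=\tfrac13+\max\{-\tfrac s2,s\}\le\tfrac13+\kappa.$$
Moreover $b\ge0.666548$, which gives
$$\beta b>1.77701\cdot10^{-4}>1.777\cdot10^{-4}=\kappa+\delta.$$
Consequently
$$g+b-\beta b\le\tfrac23-\tfrac\kappa2-\delta\le2t,\qquad g+\tfrac b2-\beta b\le\tfrac13-\delta=t.$$
These are the two inequalities in (7).
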